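# Compact Relaxations with Logarithmic Gap for the Bisection Cut Polytope at Fixed Imbalance and Polynomial Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a graph on $n$ nodes with non-negative integer node weights of total $W$, and let each side of a bisection carry weight at most $F=(1+\varepsilon)W/2$, where $\varepsilon>0$. We construct a linear relaxation of the bisection cut polytope, with auxiliary variables, whose integrality gap for non-negative edge costs is $O(\log n)$ in general and $O(1)$ on planar graphs. The gap does not depend on $\varepsilon$, and the rounded cut respects the capacity $F$ exactly. The relaxation has $O(6^{1/\varepsilon}n^5W^c)$ inequalities for an absolute constant $c$, so its size is polynomial for fixed $\varepsilon$ and polynomially bounded weights. It combines a disjunction over at most $1/\varepsilon$ nodes with an extended formulation, built from a sorting network, that implies all truncated knapsack tree inequalities of the capacity constraint. The result extends to more than two clusters. A single relaxation on the complete graph serves all graphs. For such a relaxation, exponential dependence on $1/\varepsilon$ is necessary even for a bounded gap on forests.

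**Keywords:** minimum bisection problem, knapsack tree inequality, extended formulation, integrality gap, sorting network

**MSC 2020:** 90C57, 90C27

## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge2$ nodes, node weights $f_v\in\mathbb N_0$ of total $W=f(V)\geq1$, and edge costs $w_e\ge0$. Fix integers $K\ge2$ and $F\le W$, and write

$$F=(1+\varepsilon)\,W/K .$$

We assume throughout that the *imbalance* $\varepsilon$ is positive. A partition of $V$ into $K$ clusters, possibly empty, is *feasible* if no cluster weighs more than $F$. Its cost is the total cost of the edges between clusters. Finding a cheapest feasible partition is the node capacitated graph partitioning problem [13]. For $K=2$ it is the *minimum bisection problem*, and the convex hull of the feasible cuts is the *bisection cut polytope* $P_{\mathrm B}$.

Armbruster, Fügenschuh, Helmberg and Martin [3] studied the facets of $P_{\mathrm B}$, in part to explain why the knapsack tree inequalities of [13] work so well in computations. The purpose of such inequalities is to give good lower bounds. We ask how good a bound a small system of inequalities can guarantee for all cost vectors at once. A *relaxation of size $s$* of a polytope $P$ is a set $Q\supseteq P$ that is a projection of a polyhedron given by $s$ inequalities and any number of equations. Its *gap* is at most $\gamma$ if $\min_Pw^Ty\le\gamma\inf_Qw^Ty$ for all $w\ge0$.

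The classical guarantees for relaxations [20, 12, 4] do not bound this gap, because the rounded cut may be less balanced than the relaxation prescribes. Räcke [22] gives an $O(\log n)$-approximation for bisection that respects the capacity. It uses dynamic programming on trees chosen according to $w$, so it does not provide a small relaxation that is good for all $w$. For planar graphs and $F\ge2W/3$ there is a combinatorial constant factor algorithm [14]. We know of no earlier relaxation of $P_{\mathrm B}$ of polynomial size and polylogarithmic gap, even for unit weights and $F=2W/3$. The Sherali–Adams hierarchy [25] does not supply one: at level $\ell\le \varepsilon n/2$ its gap is $\Omega(\varepsilon n/\ell)$ on forests (Example 2).

We prove three results. Below, $c$ is an absolute constant.

1. One relaxation of size $O(n^4W^c)$ satisfies all truncated knapsack tree inequalities of the capacity constraint, for all roots and all trees (Theorem 3).
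2. Put $m=\lfloor(K-1)/\varepsilon\rfloor$. There is a relaxation of size $O((3K)^mn^5W^c)$ whose gap is $O(\log n)$ on all graphs and $O(h)$ on graphs without a $K_h$ minor (Theorem 8). The constants in the gap are absolute, and the relaxation depends on neither $E$ nor $w$.
3. For $K=2$, unit weights and small $\varepsilon$, every relaxation on the complete graph whose gap is bounded for costs supported on forests has size $2^{\Omega(1/\varepsilon)}$ (Theorem 12). In this setting, polynomial size and bounded gap on planar graphs are compatible exactly when $1/\varepsilon=O(\log n)$.

The closest earlier work to the first result is that of Bazzi, Fiorini, Huang and Svensson [7]. They approximate the knapsack cover inequalities of [10] in quasi-polynomial size by tracing a monotone circuit backwards, as in Karchmer and Wigderson [17]. Our additional observation is that many such traces can be kept disjoint in a sorting network, which gives the truncated coefficients exactly. Goemans [15] used sorting networks in a different way to describe the permutahedron. The rounding draws on density nets [11], on partitions whose scale follows the distance to a set [19], and on moats [16]. Fixing a few nodes to control the balance is familiar from [23]. The third result is a short reduction to known lower bounds for matching [24, 8, 21].

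Section 2 recalls the inequalities, and Section 3 gives their extended formulation. Section 4 defines the relaxation and bounds its gap. Section 5 contains the lower bound.

We work on the complete graph and let $P\subseteq\mathbb R^{\binom V2}$ be the convex hull of the cut vectors of feasible partitions. Setting $w_e=0$ for $e\notin E$, or projecting onto $\mathbb R^E$, recovers the problem on $G$. A *semimetric* is a vector $y\geq0$ that satisfies the triangle inequalities $y_{uv}\le y_{ux}+y_{xv}$. We put $y_{uu}=0$ and $y(u,N)=\min_{v\in N}y_{uv}$. For $X\subseteq U\subseteq V$, the set of edges of $G$ between $X$ and $U\setminus X$ is $\delta_U(X)$, and $\delta=\delta_V$. Finally, $E(U)$ is the set of edges inside $U$, and $w_U(y)=\sum_{e\in E(U)}w_ey_e$.

## 2 Knapsack tree inequalities on the complete graph

**Definition 1** (Truncated knapsack tree inequality [13, 3]). *Let $r\in V$ and let $U\subseteq V$ have excess $\lambda:=f(U)-F>0$. For each $v\in U$ let $P_{rv}$ be the edge set of a path from $r$ to $v$ in the complete graph. The associated inequality is*

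$$\sum_e\min\Big\{\sum_{v\in U:\,e\in P_{rv}}f_v,\ \lambda\Big\}\,y_e\ \ge\ \lambda. \tag{1}$$

*We write $P_{\mathrm T}$ for the set of semimetrics with entries in $[0,1]$ that satisfy all inequalities (1).*

If the paths form a tree on $U$, then (1) is inequality (5) of [3] for the knapsack constraint $\sum_vf_vx_v\le F$. Validity for arbitrary paths is part of Theorem 3. The next example shows that the truncation at $\lambda$ is essential.

**Example 2.** Let $K=2$, $f\equiv1$, $F<n$ and $1\le\ell\le\varepsilon n/2$, and put $b=\lfloor\varepsilon n/(2\ell)\rfloor$. Let $G$ consist of a set $A$ of $n-F-1$ isolated nodes and a tree on $F+1$ nodes. The tree is a central path to which $2\ell$ paths of $b$ nodes are attached by one edge each. All edges have cost 1, so every bisection costs at least 1.

Form a random set $S$ by taking $A$ and adding each attached path independently with probability $1/(\ell b)$. The expected cost of $\delta(S)$ is $2/b$. We always have $|S|\le n-F-1+\varepsilon n<F$. After conditioning on the sides of at most $\ell$ nodes, at least $\ell$ attached paths are still random, so the conditional expectation of $|S|$ is at least $n-F$.

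Hence this distribution is feasible for level $\ell$ of the Sherali–Adams hierarchy applied to $n-F\le\sum_vx_v\le F$. That level therefore has gap at least $b/2$.

Moreover, the side containing any given root has expected size at most $F$. By [3, Lemma 23], the expected cut vector satisfies all untruncated bisection knapsack walk inequalities. It also lies in the cut polytope.

## 3 An extended formulation from sorting networks

**Theorem 3.** *There is a relaxation $Q$ of size $O(n^4W^c)$ with $P\subseteq Q\subseteq P_{\mathrm T}$, where $c$ is an absolute constant.*

We describe the formulation first and then prove a lemma about its solutions.

A *comparator* has two incoming wires, carrying bits $a$ and $b$, and two outgoing wires, carrying $a\vee b$ and $a\wedge b$. By [2] there is an acyclic network of comparators with $W$ input wires and $W$ numbered output wires that sorts its input into non-increasing order, and in which every directed path passes at most $d=O(\log W)$ comparators.

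Assign $f_v$ input wires to each node $v$, and put $D=W-F$. Suppose $y$ is the cut vector of a feasible partition and $r\in V$. If every input wire of $v$ carries $y_{rv}$, then at least $D$ inputs are 1, because the cluster of $r$ weighs at most $F$. So the first $D$ outputs are 1.

A *route* is a sequence of wires $j_0,\dots,j_s$, with $s\ge0$, in which $j_{i-1}$ enters a comparator that $j_i$ leaves. Its *support* consists of its own wires and all four wires of each comparator it passes. A *pattern* is a 0/1 assignment to a subset of the support of some route. Every route extends to a route from an input to an output. There are at most $W2^d$ of these, each with at most $3d+1$ wires in its support. So the number of patterns is at most $W2^d3^{3d+1}=O(W^c)$.

Let $\mathcal M$ be the cone of all pairs $(t,y)$ in which $y$ is a semimetric with $y_e\le t$ for all $e$. Write $Y\preceq Y'$ if $Y'-Y\in\mathcal M$. For each root $r$ we introduce a separate set of variables $Y_\alpha=(t^\alpha,y^\alpha)$, one vector per pattern $\alpha$, subject to the following constraints.

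- **(F1)** $Y_\alpha\in\mathcal M$ for all $\alpha$, and the empty pattern has $Y_\emptyset=(1,y)$.
- **(F2)** $Y_\alpha=Y_{\alpha_0}+Y_{\alpha_1}$ whenever the patterns $\alpha_0,\alpha_1$ extend $\alpha$ by giving one further wire the values 0 and 1.
- **(F3)** $Y_\alpha=0$ if $\alpha$ assigns all four wires of a comparator and these values contradict the comparator, or if $\alpha$ gives the value 0 to one of the first $D$ outputs.
- **(F4)** $y^\alpha_{rv}=t^\alpha$ if $\alpha$ gives the value 1 to an input wire of $v$.

Let $Q$ be the set of all $y$ for which these $n$ systems have a solution.

Now fix $r$, a solution of its system, and a set $U$ with excess $\lambda>0$. Feed 0 into the input wires of the nodes in $U$ and 1 into all others. We call the resulting bits on the wires the *reference values*. The number of ones in this input is $W-f(U)=D-\lambda$. Hence the $\lambda$ outputs numbered $D-\lambda+1,\dots,D$ have reference value 0. We call these outputs *critical*.

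A wire is *active* in an assignment if it is assigned 1 and has reference value 0. A correctly assigned comparator has at least as many active incoming wires as active outgoing wires:

- If the $\vee$-output is active, both reference inputs are 0 and some assigned input is 1.
- If the $\wedge$-output is active, both assigned inputs are 1 and some reference input is 0.
- If both outputs are active, these two statements show that both inputs are active.

For each comparator and each correct assignment of its wires, we can therefore fix an injection from its active outgoing wires to its active incoming wires.

A *trail* $\tau$ is a route $j_0,\dots,j_s$ together with a pattern on its whole support, such that all $j_i$ are active, every comparator passed is correctly assigned, and the injection of that comparator maps $j_i$ to $j_{i-1}$. We write $Y_\tau=(t^\tau,y^\tau)$ for the vector of this pattern. Let $\mathcal T$ be the set of trails that lead from an input to a critical output.

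**Lemma 4.**

- *(a) For each critical output, the sum of $Y_\tau$ over the trails in $\mathcal T$ ending there equals $(1,y)$.*
- *(b) For each input wire, the sum of $Y_\tau$ over the trails in $\mathcal T$ starting there is $\preceq(1,y)$.*

*Proof.* (a) A critical output with the value 1 is a trail by itself. By (F1)–(F3) its vector is $(1,y)$.

Let $\tau$ be any trail whose first wire leaves a comparator. By (F2), $Y_\tau$ is the sum of the vectors of all extensions of its pattern to the wires of that comparator. Incorrect extensions contribute zero by (F3). Since the first wire of $\tau$ is active, each correct extension determines exactly one trail that prolongs $\tau$ backwards by one wire. Each longer trail arises in this way from exactly one $\tau$. Repeating this step until all trails start at inputs proves (a).

(b) If the input wire has reference value 1, no trail starts there. Otherwise the wire with the value 1 is a trail, and its vector is $\preceq(1,y)$ by (F1) and (F2).

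Now prolong trails forwards in the same manner. Because the chosen maps are injective, each correct extension determines at most one longer trail. The vectors that are dropped along the way, including those of trails ending at non-critical outputs, lie in $\mathcal M$. This proves (b). □

*Proof of Theorem 3.* The cone $\mathcal M$ has $O(n^3)$ inequalities, so the size is $O(n^4W^c)$.

Let $y$ be the cut vector of a feasible partition. For a root $r$, evaluate the network on the inputs $y_{rv}$. Put $Y_\alpha=(1,y)$ if $\alpha$ agrees with the resulting values, and $Y_\alpha=0$ otherwise. This satisfies (F1)–(F4), so $P\subseteq Q$.

Now let $y\in Q$. By (F1) it is a semimetric with entries in $[0,1]$. Take $r$, $U$ and paths as in Definition 1. A trail $\tau\in\mathcal T$ starts at an active input wire, which belongs to some node $v(\tau)\in U$. By (F4) and the triangle inequalities,

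$$t^\tau=y^\tau_{r\,v(\tau)}\le\sum_{e\in P_{r\,v(\tau)}}y^\tau_e .$$

Summing over $\mathcal T$ and using Lemma 4(a) gives

$$\lambda=\sum_{\tau\in\mathcal T}t^\tau\le\sum_e\ \sum_{\tau\in\mathcal T:\ e\in P_{r\,v(\tau)}}y^\tau_e .$$

Grouping the trails by their last wire, Lemma 4(a) bounds the inner sum by $\lambda y_e$. Grouping them by their first wire, Lemma 4(b) bounds it by $y_e\sum_{v\in U:\,e\in P_{rv}}f_v$. This proves (1). □

**Remark 5.** In [3] the inequalities are formed from any valid knapsack inequality $a^Tx\le a_0$ with $a\ge0$. For unit weights, (1) implies all of these truncated tree inequalities. Indeed, let $T$ be the node set of the tree and assume $a(T)>a_0$. Apply (1) to each level set $U_s=\{v\in T:a_v>s\}$, $s\ge0$, with $|U_s|>F$, and integrate over $s$. The right-hand side becomes $\int_0^\infty(|U_s|-F)^+ds\ge a(T)-a_0$. An integral of minima is at most the minimum of the integrals. Scaling the result down to right-hand side $a(T)-a_0$ therefore gives the claim.

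## 4 The relaxation and its integrality gap

The system $Q$ does not involve the number of clusters. For example, it admits a partition into three equal parts even when $K=2$. We repair this by a disjunction over a few nodes. Put

$$\sigma=\frac{KF-W}{K-1}=\frac{\varepsilon W}{K-1},\qquad m=\Big\lfloor\frac W\sigma\Big\rfloor=\Big\lfloor\frac{K-1}{\varepsilon}\Big\rfloor .$$

Since $F\le W$, we have $0<\sigma\le W$ and $m\ge1$.

**Lemma 6.** *There is a family $\mathcal R$ of $O(3^mn)$ non-empty subsets of $V$, each with at most $m$ nodes, with the following property. For any pairwise disjoint sets of weight at least $\sigma$ each, some $R\in\mathcal R$ meets all of them.*

*Proof.* Form $R$ by drawing $m$ nodes independently, choosing $v$ with probability $f_v/W$. Consider $j$ disjoint sets of weight at least $\sigma$. Then $j\le m$, and one draw hits a given set with probability greater than $1/(m+1)$. So the first $j$ draws hit all the sets with probability at least $j!/(m+1)^j\ge e^{-(m+1)}$.

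There are at most $(m+1)^n$ such collections of sets. By the union bound, $\lfloor e^{m+1}n\ln(m+1)\rfloor+1$ independent copies of $R$ serve all collections with positive probability. □

**Definition 7.** *For $R\in\mathcal R$ and a partition $\Pi$ of $R$ into at most $K$ classes, let $Q_\Pi$ be the set of all $y\in Q$ that agree with the cut vector of $\Pi$ on the pairs inside $R$. Define*

$$Q^*=\bigcap_{R\in\mathcal R}\operatorname{conv}\bigcup_\Pi Q_\Pi .$$

The graph enters the analysis through one standard parameter. Let $\beta=\beta(G)\ge1$ be the least number with the following property. For every semimetric $y$ and every $\Delta>0$, there is a random partition of $V$ into sets of $y$-diameter at most $\Delta$ that cuts each $e\in E$ with probability at most $\beta y_e/\Delta$.

It is known that $\beta=O(\log n)$ for all graphs [6], and that $\beta=O(h)$ if $G$ has no $K_h$ minor ([1], improving [18]). These results are stated for the shortest path metric of $G$ with edge lengths $y$. That metric dominates $y$, so they apply here.

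**Theorem 8.** *The set $Q^*$ is a relaxation of $P$ of size $O((3K)^mn^5W^c)$. For every graph $G$ on $V$, all costs $w\ge0$ on its edges and every $y\in Q^*$, there is a feasible partition of cost at most*

$$15660\,\beta(G)\,w^Ty .$$

*In particular, the gap is $O(\log n)$ on all graphs and $O(1)$ on planar graphs.*

The proof takes several steps. We grow a small ball around each class of $\Pi$ and use (1) to remove its excess weight. All leftover nodes are then broken into pieces lighter than $\sigma$, which can always be packed. The first two lemmas produce light pieces cheaply.

**Lemma 9.** *Let $y$ be a semimetric, $U\subseteq V$, $\emptyset\ne R\subseteq V$ and $\varphi(u)=y(u,R)$. There is a partition $\mathcal C$ of $\{u\in U:\varphi(u)>0\}$ such that $\operatorname{diam}C\le\varphi(u)/4$ for all $u\in C\in\mathcal C$, and*

$$\sum_{C\in\mathcal C}\varphi_C\,w(\delta_U(C))\le28\,\beta\,w_U(y),\qquad\text{where }\varphi_C=\max_{u\in C}\varphi(u).$$

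*Proof.* Choose $\xi\in[0,1)$ uniformly and form the layers

$$L_j=\{u\in U:2^{j+\xi}\le\varphi(u)<2^{j+1+\xi}\},\qquad j\in\mathbb Z .$$

Split each $L_j$ by a random partition as in the definition of $\beta$, with $\Delta_j=2^{j+\xi}/4$. The diameter bound holds, and it gives $\varphi_C\le\frac54\varphi(u)$ for $u\in C$.

Let $uv\in E(U)$ with $\varphi(u)>0$. The node $v$ lies outside the layer of $u$ with probability at most $3y_{uv}/\varphi(u)$. This is trivial if $y_{uv}\ge\varphi(u)/3$. Otherwise $\varphi(v)>\frac23\varphi(u)$, and the probability is at most

$$|\log_2\varphi(u)-\log_2\varphi(v)|\le\frac{3y_{uv}}{2\ln2\;\varphi(u)} .$$

The layer of $u$ has $\Delta_j>\varphi(u)/8$, so its partition cuts $uv$ with probability at most $8\beta y_{uv}/\varphi(u)$.

Thus each of the two ends of $uv$ contributes at most $\frac54(3+8\beta)w_{uv}y_{uv}\le14\beta w_{uv}y_{uv}$ to the expectation of the sum. □

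Next, fix a semimetric $y$, a set $U\subseteq V$, a threshold $\theta>0$ and a set $N_0\subseteq U$. For $u\in U$ let

$$B(u,s)=\{v\in U:y_{uv}\le s\},\qquad\rho(u)=\min\{s\ge0:f(B(u,s))\ge\theta\},$$

with $\rho(u)=\infty$ if $f(U)<\theta$. Scan the nodes with finite $\rho$ in non-decreasing order of $\rho$. Accept $u$ if its distance to every node of $N_0$ and to every node accepted earlier exceeds $2\rho(u)$. We call the set $N$ of accepted nodes the *net* for $(U,\theta,N_0)$, and we put $B_z=B(z,\rho(z))$ for $z\in N$.

**Lemma 10.**

- *(a) Each $B_z$ weighs at least $\theta$, and $z$ is the unique node of $N\cup N_0$ nearest to any $u\in B_z$. In particular, the sets $B_z$ are pairwise disjoint.*
- *(b) If a non-empty set $R\supseteq N_0$ meets every $B_z$, then each member of the partition of Lemma 9 for $U$ and $R$ weighs less than $\theta$.*

*Proof.* (a) The weight bound holds by the definition of $\rho$. By the scanning order, $y_{zz'}>2\rho(z)$ for all $z'\in(N\cup N_0)\setminus\{z\}$. For $u\in B_z$ this gives $y_{uz'}>\rho(z)\ge y_{uz}$.

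(b) Let $\rho(u)$ be finite. Then $u$ is within distance $2\rho(u)$ of a node of $N_0$, or of a node $z\in N$ with $\rho(z)\le\rho(u)$. In both cases $y(u,R)\le3\rho(u)$. This bound is trivial if $\rho(u)=\infty$. For $u\in C\in\mathcal C$ we have $y(u,R)>0$, and hence $\operatorname{diam}C\le y(u,R)/4<\rho(u)$. Therefore $f(C)<\theta$. □

The next lemma removes the excess weight from a ball. It is the only place where (1) is used. The node penalties $p$ will later pay for breaking up the removed set.

**Lemma 11.** *Let $y\in P_{\mathrm T}$, $p\in\mathbb R_+^V$ and $r\in U\subseteq V$, and suppose that $y_{ru}\le1/18$ for all $u\in U$. Then there is a set $X\subseteq U$ with $f(U\setminus X)\le F$ and*

$$w(\delta_U(X))+p(X)\le504\Big(\beta\,w_U(y)+\sum_{u\in U}p_uy_{ru}\Big).$$

*Proof.* Let $\lambda=f(U)-F$. If $\lambda\le0$, take $X=\emptyset$. Otherwise we need a cheap set with $f(X)\ge\lambda$.

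Let $N$ be the net for $(U,2\lambda,\{r\})$, and put

$$R=N\cup\{r\},\qquad\varphi(u)=y(u,R),\qquad\Phi=\sum_{u\in U}f_u\varphi(u).$$

Note that $\varphi(u)\le y_{ru}\le1/18$ on $U$. Take a minimum spanning tree on $R$ with respect to $y$, and let $\mu$ be its length. Attach every other node of $U$ as a leaf to a nearest node of $R$. Inequality (1) for the resulting tree implies

$$\lambda\mu+\Phi\ge\lambda. \tag{2}$$

We distinguish two cases.

*Case 1: $\Phi\ge\lambda/6$.* Take the partition $\mathcal C$ of Lemma 9 for $U$ and $R$. By Lemma 10(b), each of its members weighs less than $2\lambda$. Put

$$x_C=18\varphi_C\in[0,1],\qquad\kappa_C=w(\delta_U(C))+p(C).$$

Since $\varphi(u)\le\varphi_C\le\frac54y_{ru}$ for $u\in C$, we have

$$\sum_Cx_Cf(C)\ge18\Phi\ge3\lambda,\qquad\sum_Cx_C\kappa_C\le18\Big(28\beta\,w_U(y)+\tfrac54\sum_{u\in U}p_uy_{ru}\Big).$$

Sort the members of positive weight by non-decreasing ratio $\kappa_C/f(C)$. Let $X$ be the union of the shortest initial segment of weight at least $\lambda$. Then $f(X)<3\lambda$.

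An initial segment is a cheapest fractional selection among all those of at least its weight, and $x$ is such a selection. Hence

$$w(\delta_U(X))+p(X)\le\sum_{C\subseteq X}\kappa_C\le\sum_Cx_C\kappa_C,$$

which is the required bound.

*Case 2: $\Phi<\lambda/6$.* By (2), $\mu>5/6$. For $s\ge0$, join two nodes of $R$ if their distance is at most $2s$. For each component $Z$ of this graph with $r\notin Z$, put

$$X_{s,Z}=\{u\in U:y(u,Z)\le s\}.$$

We measure sets of pairs $(s,Z)$ by counting over $Z$ and integrating over $s$. For a given $s$, the number of such components equals the number of spanning tree edges longer than $2s$. So the total measure is $\mu/2>5/12$.

If $u\in X_{s,Z}$, then every node of $R$ within distance $s$ of $u$ lies in $Z$. It follows that $y(u,Z)=\varphi(u)$, that $r\notin X_{s,Z}$, and that the sets $X_{s,Z}$ for a fixed $s$ are disjoint. If moreover $v\in U\setminus X_{s,Z}$, then

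$$\varphi(u)\le s<y(v,Z)\le\varphi(u)+y_{uv}.$$

So the pairs whose set contains $u$ but not $v$ have measure at most $y_{uv}$. Apply this to both orientations of each edge, and also with $v=r$. We obtain

$$\int_0^\infty\sum_Z\Big(w(\delta_U(X_{s,Z}))+p(X_{s,Z})\Big)\,ds\le2w_U(y)+\sum_{u\in U}p_uy_{ru}. \tag{3}$$

It remains to discard the sets that are too light. For $z\in N$, let $\rho'(z)$ be the least $s\geq0$ with $f(B(z,s))\ge\lambda$. The nodes of $B_z$ at distance less than $\rho'(z)$ from $z$ weigh less than $\lambda$. As $f(B_z)\ge2\lambda$, the other nodes of $B_z$ weigh more than $\lambda$. By Lemma 10(a), they satisfy $\varphi(u)=y_{uz}\ge\rho'(z)$. The sets $B_z$ are disjoint, so

$$\sum_{z\in N}\rho'(z)\le\Phi/\lambda<1/6 .$$

If $f(X_{s,Z})<\lambda$, then $s<\rho'(z)$ for all $z\in Z$. Such pairs therefore have measure less than $1/6$, and the remaining pairs have measure more than $1/4$. One of the remaining pairs gives a set $X$ whose cost is at most four times the right-hand side of (3). □

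*Proof of Theorem 8.* A feasible partition restricts to a partition of each $R\in\mathcal R$ into at most $K$ classes. Together with Theorem 3 this gives $P\subseteq Q^*$.

By Balas's construction [5], the convex hull of $k$ polytopes, each with a formulation of size $s$, has a formulation of size at most $k(s+1)$. Each $R$ has at most $K^m$ partitions. The size bound now follows from Theorem 3 and Lemma 6.

Let $y\in Q^*$. We construct the partition in four steps.

*Step 1: light pieces.* Take the net for $(V,\sigma,\emptyset)$ with respect to $y$. By Lemmas 10(a) and 6, some $R\in\mathcal R$ meets all its balls $B_z$. For $u\in V$ let $\pi(u)$ be a nearest node of $R$, and put $\varphi(u)=y_{u\pi(u)}$.

Let $\mathcal C$ be the partition of $V_+=\{u:\varphi(u)>0\}$ given by Lemma 9. By Lemma 10(b), each of its members weighs less than $\sigma$. Define penalties as follows:

- For $u\in C\in\mathcal C$, let $p_u$ be the total cost of the edges from $u$ to $V\setminus C$.
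- For $u\notin V_+$, let $p_u=15660\,\beta\,w^Ty+1$.

Consider the linear function

$$\Lambda(y')=\beta\,w^Ty'+\sum_{u\in V}p_u\,y'_{u\pi(u)} .$$

The nodes outside $V_+$ contribute nothing to the second sum at $y'=y$. So Lemma 9 gives $\Lambda(y)\le29\,\beta\,w^Ty$.

*Step 2: the disjunction.* By Definition 7, $y$ is a convex combination of points in the sets $Q_\Pi$ belonging to $R$. Hence there are $\Pi$ and $y'\in Q_\Pi\subseteq P_{\mathrm T}$ with $\Lambda(y')\le\Lambda(y)$.

Choose representatives $r_1,\dots,r_{K'}$ of the $K'\le K$ classes of $\Pi$. With respect to $y'$ they are at mutual distance 1, and each node of $R$ is at distance 0 from one of them. Therefore

$$\psi(u):=\min_ky'_{r_ku}\le y'_{u\pi(u)}\qquad\text{for all }u\in V .$$

*Step 3: the cores of the clusters.* Choose $s\in(0,1/18)$ uniformly and put

$$U_k=\{u:y'_{r_ku}\le s\},\qquad X_0=V\setminus\bigcup_kU_k .$$

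The sets $U_k$ are disjoint, and $\psi(u)=y'_{r_ku}$ for $u\in U_k$. If $u\in U_k$ and $v\notin U_k$, then $\psi(u)\le s<\psi(u)+y'_{uv}$. For a given ordered pair $(u,v)$, this has probability at most $18y'_{uv}$. Also, $u\in X_0$ has probability at most $18\psi(u)$. We can thus fix $s$ so that

$$\sum_kw(\delta(U_k))+p(X_0)\le36\,\Lambda(y').$$

Apply Lemma 11 to $y'$, $p$, $r_k$ and $U_k$. It gives sets $X_k\subseteq U_k$ such that $S_k=U_k\setminus X_k$ weighs at most $F$. As the $U_k$ are disjoint, the bounds of the lemma add up to at most $504\,\Lambda(y')$. With $X=X_0\cup X_1\cup\dots\cup X_{K'}$ we get

$$\sum_k\Big(w(\delta(U_k))+w(\delta_{U_k}(X_k))\Big)+p(X)\le540\,\Lambda(y')\le15660\,\beta\,w^Ty. \tag{4}$$

By the choice of the penalties outside $V_+$, inequality (4) forces $X\subseteq V_+$.

*Step 4: packing.* The sets $S_k$ and the pieces $C\cap X$, for $C\in\mathcal C$, partition $V$. An edge leaving $S_k$ lies in $\delta(U_k)$ or in $\delta_{U_k}(X_k)$. An edge between two different pieces is counted in $p(X)$. So (4) bounds the cost of this partition, and merging parts cannot increase the cost.

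Start with the clusters $S_1,\dots,S_{K'}$ and $K-K'$ empty clusters. Add the pieces one at a time, each to a currently lightest cluster. A piece of weight $g<\sigma$ joins a cluster of weight at most $(W-g)/K$. Afterwards that cluster weighs at most

$$\frac{W+(K-1)g}K\le\frac{W+(K-1)\sigma}K=F .$$

The resulting partition is feasible. □

## 5 The dependence on the imbalance

For $K=2$, the size bound of Theorem 8 is $O(6^{1/\varepsilon}n^5W^c)$. We now show that no relaxation of $P$ with the same guarantee avoids exponential growth in $1/\varepsilon$.

We use the following known result. For even $q$ and fixed $0<\eta<1$, consider the matrix with entries $|M\cap\delta(U)|-\eta$. Its rows are the perfect matchings $M$ of $K_q$ and its columns are the odd node sets $U$, with $\delta(U)$ taken in $K_q$. Braun and Pokutta [8], extending Rothvoß [24], proved that its non-negative rank is $2^{\Omega(q)}$.

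**Theorem 12.** *For every $\gamma\ge1$ there are $c_\gamma,\varepsilon_\gamma>0$ with the following property. Let $K=2$, $f\equiv1$ and $0<\varepsilon\le\varepsilon_\gamma$. Then every relaxation of $P$ with gap at most $\gamma$ for all non-negative costs supported on forests has size at least $2^{c_\gamma/\varepsilon}$.*

*Proof.* We may assume $\gamma>1$ and $\varepsilon\le1/48$. The number $\varepsilon n=2F-n$ is a positive integer, and a cut is feasible exactly when its two sides differ in size by at most $\varepsilon n$.

Let $q$ be the largest even integer with $q+1\le1/(16\varepsilon)$. Choose $2q+2$ disjoint blocks of $b=\varepsilon n+1\le2\varepsilon n$ nodes each. Together they contain at most $n/4$ nodes. Split the remaining nodes into two sets $L_1,L_2$ whose sizes differ by at most 1. Span each block and each $L_i$ by a fixed path, and fix a pairing of the last $q+2$ blocks.

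A perfect matching $M$ of the first $q$ blocks completes this to a pairing of all blocks. Join the two blocks of each pair by one edge, and let $w_M$ be the incidence vector of the resulting forest.

No bisection has cost zero. Such a cut would separate $L_1$ from $L_2$, because $|L_1|+|L_2|\ge3n/4>F$. It would also keep each of the $q+1$ pairs intact. Since $q+1$ is odd, its sides would differ by at least $2b-1>\varepsilon n$. So the optimum is at least 1, and the relaxation satisfies $w_M^Ty\ge1/\gamma$.

For an odd subset $U$ of the first $q$ blocks, let $S_U$ consist of $L_1$, the blocks in $U$, and $(q+1-|U|)/2$ of the fixed pairs. It contains exactly half of the blocks, so it defines a bisection. Its cost under $w_M$ is $|M\cap\delta(U)|$.

By Farkas' lemma, as in [26], a relaxation of size $s$ therefore gives a non-negative factorization of the matrix $|M\cap\delta(U)|-1/\gamma$ with at most $s+1$ terms. Hence $s+1\ge2^{\Omega(q)}$, and $q=\Omega(1/\varepsilon)$. □

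The same proof applies to semidefinite relaxations, with size measured by matrix order. One uses the factorization theorem in [9] and the bound $2^{\Omega(q)}$ on the positive semidefinite rank of the same matrix from the preprint [21].

Theorems 8 and 12 together give the following threshold.

**Corollary 13.** *Let $K=2$, $f\equiv1$ and $\varepsilon=\varepsilon(n)>0$. The bisection cut polytopes of the complete graphs have relaxations of size $n^{O(1)}$ whose gap is bounded for all non-negative costs with planar support if and only if $1/\varepsilon=O(\log n)$.*

**Remark 14.** The exponent $c$ comes from the depth of the network in [2] and is very large, so $Q^*$ is not meant for computation. The gap bound of Theorem 8 holds for arbitrary node weights, but the size is polynomial in $W$ rather than in $\log W$. Theorem 12 concerns constant gap and relaxations that serve all forests at once. It does not bound the size of a relaxation designed for one fixed sparse graph.
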